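# The association that outliers can hide from dimension reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of the association between $m$ sets of random vectors can be hidden from a dimension reduction method by gross errors. Variates are selected successively by maximizing an alpha divergence, $0<\alpha<1$, of all the sliced variates chosen so far. The benchmark is the largest Kullback–Leibler association attainable with $d$ variates per set, each cut into $B$ slices. For an arbitrary clean distribution and any proportion $\epsilon<1$ of added outliers, the selected variates come within $\log\{1/(1-\epsilon)\}+\delta$ of this benchmark with high probability. Their number depends on $m,d,B,\alpha,\epsilon,\delta$ but not on the dimension, and the required sample size is linear in the dimension. No method that keeps a vanishing fraction of the dimensions can guarantee a smaller constant. For normal distributions with cross-covariances of bounded rank and bounded total association, we find the sharp bound on the loss, which is of order $\epsilon^2$. For a relationship embedded in independent noise, we find the exact proportion of outliers that masks it from every reduction with a bounded number of cells. The results assume global maximization of the index, and the constants are large.

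*AMS subject classifications:* 62G35, 62H20, 62B10

*Keywords:* Multivariate association measures; Alpha divergence; Dimension reduction; Gross-error contamination; Masking

## 1. Introduction

Canonical Correlation Analysis (CCA), due to Hotelling [11], summarizes the association between two random vectors by a few linear combinations of each. Outliers can harm such a summary by creating false relationships or by concealing real ones. The two harms have different costs. A false relationship wastes a few variates, whereas a concealed one is unavailable to every later analysis of the reduced data. A basic question is therefore how much real association a reduction can be guaranteed to keep.

Robust versions of linear CCA are compared by Branco et al. [3], and Alam et al. [1] derived influence functions for kernel CCA. Yin [22] and Iaci et al. [15] used the Kullback–Leibler (KL) divergence to recover nonlinear relationships between two or more sets. Iaci and Sriram [13] proposed robust alternatives based on density power and alpha divergences. They proved consistency without contamination, supported robustness by heuristics and simulation, and left its theoretical study open. They later studied regression through the influence function of a Rényi divergence [14].

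Recent finite-sample theory concerns more structured problems. Multi-index models with suitably regular links can be learned under adversarial label noise when the predictors are normal [8] or log-concave [9]. Classes of single-index models can be recovered when the predictors are also corrupted [5]. List decoding tolerates a majority of outliers for means and linear regressions, under moment or anti-concentration conditions [4,16]. We know of no earlier guarantee for reducing several sets at once that holds for an arbitrary clean distribution.

In this article, we show that a proportion $\epsilon$ of gross errors can hide $\log\{1/(1-\epsilon)\}$ nats of association, and essentially no more. The comparison is with the best sliced reduction of a given size, and the method may use additional variates, whose number does not depend on the dimension. No density, moment, linearity or smoothness condition is needed, and $\epsilon$ may exceed $1/2$. The method uses the alpha divergence index of [13], but evaluates each new variate jointly with those already selected. The same method attains the sharp, smaller bound for normal distributions of bounded rank and association. It also attains the exact masking threshold of any relationship embedded in independent noise.

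Several of our ingredients are known. Refining a partition until a bounded potential stops increasing is the standard proof of regularity lemmas; see Tao [20]. Related iterations are used for multi-index models in [8,9]. Enlarging the output to tolerate many outliers is the idea behind list decoding [4]. The Rényi information that gives our masking threshold, and its variational formula, come from [17,21]. The difficulty specific to multivariate association is that no set is a fixed response, so outliers can supply an unlimited amount of false association. Our main lemma shows that the alpha divergence discounts this false association without losing the clean association.

Section 2 describes the method and states its guarantees. Section 3 gives lower bounds and discusses the choice of $\alpha$. The masking threshold is in Section 4, and Section 5 contains concluding remarks. All theorems are proved in Appendix A.

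## 2. Methodology

### 2.1. Density divergences and retained association

Let $\mathbf X=(\mathbf X^{(1)},\dots,\mathbf X^{(m)})$ have distribution $P$, where $m\ge2$, $\mathbf X^{(k)}\in\mathbb R^{p_k}$ and $p=\sum_kp_k$. A *reduction* is a vector $S=(S_1,\dots,S_m)$ in which $S_k$ is a function of $\mathbf X^{(k)}$. For two reductions, $(S,T)$ denotes the reduction with components $(S_k,T_k)$. The association retained by $S$ is measured by the KL index of [15,22],

$$\mathcal R_P(S)=\mathrm{KL}\big(P_S\,\|\,P_{S_1}\otimes\cdots\otimes P_{S_m}\big).$$

For $m=2$ this is the mutual information $I_P(S_1;S_2)$. The index cannot increase when each $S_k$ is replaced by a function of $S_k$. Along nested finite partitions that generate the $\sigma$-field of each $S_k$, it increases to $\mathcal R_P(S)$; see [10].

For probability vectors $q,r$ and $0<\alpha<1$, the alpha divergence is

$$d_\alpha(q,r)=\frac{1-\sum_tq(t)^{1-\alpha}r(t)^\alpha}{\alpha(1-\alpha)}.$$

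For a finite-valued reduction $S$ and a distribution $Q$, the index of [13] becomes $\mathcal A_Q(S)=d_\alpha(Q_S,\otimes_kQ_{S_k})$. It lies between $0$ and $1/\{\alpha(1-\alpha)\}$.

To *slice* a variate $\mathbf a^T\mathbf X^{(k)}$ is to record which of the intervals $(-\infty,c_1],(c_1,c_2],\dots,(c_{B-1},\infty)$ contains it. Let $\mathcal T(d,B)$ be the class of reductions consisting of $d$ sliced variates from each set. Coefficient vectors and thresholds are arbitrary, and zero vectors and repeated thresholds are allowed. Each component takes values in a set of $b=B^d$ elements. Our benchmark is

$$\mathcal R_P^{d,B}=\sup_{T\in\mathcal T(d,B)}\mathcal R_P(T).$$

We use the gross-error model of Huber [12], allowing the outliers to depend on the data. Starting from $n$ independent draws from $P$, each is independently marked *clean* with probability $1-\epsilon$. The unmarked draws are replaced by arbitrary points, which may be chosen after seeing the whole sample. The marks are not observed. Throughout,

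$$w=1-\epsilon,\qquad z=\log(1/w).$$

Our lower bounds use only independent observations from a mixture $wP+\epsilon P_{\rm out}$, and they apply to randomized methods.

### 2.2. Computational methods

Let $Q_n$ be the empirical distribution of the contaminated sample. Given $d,B,\alpha$ and an integer $K$, the method is as follows.

*Step 0:* Let $S^0$ be the constant reduction.

*Step 1:* For $j=1,\dots,K$, choose

$$T^j\in\operatorname*{argmax}_{T\in\mathcal T(d,B)}\mathcal A_{Q_n}(S^{j-1},T)$$

and put $S^j=(S^{j-1},T^j)$.

*Step 2:* Return $\widehat S=S^K$ and the corresponding unsliced variates $\widehat V$. There are at most $dK$ of these per set.

The maximum exists because the sample has only finitely many partitions. Ties may be broken arbitrarily. The class $\mathcal T(d,B)$ is invariant under nonsingular affine transformations of each set, so no whitening is needed.

### 2.3. Robustness

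For $\Lambda\ge1$ and $0<\eta<1$, define

$$L=m\log\frac{3mb}{\eta},\qquad \tau=\frac{3L\{1+m\log(b\Lambda)\}}{\eta},\qquad K_\alpha(\Lambda,\eta)=\frac{36(1+L)^2\Lambda e^{\alpha\tau}}{\alpha(1-\alpha)\eta^2}.\tag{1}$$

In what follows, $\mathcal R_P(\widehat S)$ is evaluated under the clean population distribution, with the selected coefficients and thresholds held fixed.

**Theorem 1** (*Retained association*). *Fix $m\ge2$, $d\ge1$, $B\ge2$, $\epsilon\in[0,1)$, $\alpha,\delta\in(0,1)$ and an integer $K\ge K_\alpha(2/w,\delta/2)$. There is a constant $C$, depending only on these quantities, with the following property. For every distribution $P$, every choice of outliers and every $\gamma\in(0,1)$, if $n\ge C\{p+\log(1/\gamma)\}$, then with probability at least $1-\gamma$,*

$$\mathcal R_P(\widehat V)\ \ge\ \mathcal R_P(\widehat S)\ \ge\ \mathcal R_P^{d,B}-\log\frac1{1-\epsilon}-\delta.\tag{2}$$

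The proof is given in Appendix A.1. Two consequences are worth recording.

First, suppose that a reduction $U$ with $d$ linear variates per set carries all of the association, so that $\mathcal R_P(U)=\mathcal R_P(\mathbf X)<\infty$. Then $\mathcal R_P^{d,B}\ge\mathcal R_P(\mathbf X)-\delta$ for some $B$ depending only on $\delta$ and the distribution of $U$. Hence $\widehat V$ keeps all but $z+2\delta$ of the total association, whatever the distribution of the other coordinates.

Second, the coefficient vectors may be restricted to coordinate vectors in both the method and the benchmark, which gives a variable selection procedure. The same proof then requires only $n\ge C\{\log p+\log(1/\gamma)\}$. Each step examines at most $\{p(n+1)^{B-1}\}^{md}$ candidates, so this version runs in polynomial time for fixed tuning constants.

### 2.4. Comparison with CCA under normality

Let $\mathcal N(d,M)$ be the class of nonsingular normal distributions, in any dimension, such that $\mathcal R_P(\mathbf X)\le M$ and the cross-covariance of each set with the remaining sets has rank at most $d$. Define

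$$\psi(z)=z+\frac{m+1}{2}\log\frac{m+e^{-2z}}{m+1}.$$

The function $\psi$ is convex and strictly increasing on $[0,\infty)$, and $\psi(0)=0$. At $z=\log\{1/(1-\epsilon)\}$ it is asymptotic to $m\epsilon^2/(m+1)$ as $\epsilon\to0$.

**Theorem 2** (*Normal distributions*). *Fix $m\ge2$ and $\epsilon,\delta\in(0,1)$.*

*(a) For all $d,M$ and $\alpha\in(0,1)$, there are $B,K,C$ such that the method with class $\mathcal T(2d,B)$ has the following property. For every $P\in\mathcal N(d,M)$ and every choice of outliers, if $n\ge C\{p+\log(1/\gamma)\}$, then with probability at least $1-\gamma$,*

$$\mathcal R_P(\mathbf X)-\mathcal R_P(\widehat V)\le\psi(z)+\delta.$$

*(b) There are $M$ and $c>0$ such that the following holds for every $n$. If a method returns $D$ linear variates per set, where $1\le D\le c\min_kp_k$, then its expected loss of association is at least $\psi(z)-\delta$ for some $P\in\mathcal N(2,M)$ and some $P_{\rm out}$.*

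The proof is given in Appendix A.2. For two sets, let $\rho_j$ be the canonical correlations of $\mathbf X$, and let $\widehat\rho_j$ be the population canonical correlations of the selected variates. Part (a) says that

$$\frac{\prod_j(1-\widehat\rho_j^{\,2})}{\prod_j(1-\rho_j^2)}\le e^{2\delta}\,\frac{(2+w^2)^3}{27w^2}.$$

The last fraction is about $1.015$, $1.108$ and $1.688$ at contamination levels of 10%, 25% and 50%.

## 3. Dimension reduction and alpha selection

### 3.1. Dimension reduction

A single family of examples shows which features of Theorem 1 are necessary. Let $\Gamma$ be the standard normal distribution on $\mathbb R^p$ and $\Phi$ the standard normal distribution function. For a unit vector $\mathbf a\in\mathbb R^{p_1}$, $v\in(0,1)$ and $\lambda\in(0,1]$, define $P_{\mathbf a,v,\lambda}$ by

$$\frac{dP_{\mathbf a,v,\lambda}}{d\Gamma}(\mathbf x)=1-\lambda+\frac\lambda v\,\mathbf 1\Big[\Big\{\Phi(\mathbf a^T\mathbf x^{(1)})+\sum_{k\ge2}\Phi(x^{(k)}_1)\Big\}\bmod1\le v\Big].$$

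Every set is standard normal, and one variate per set carries all of the association.

**Theorem 3** (*Lower bounds*). *For $P=P_{\mathbf a,v,\lambda}$,*

$$\mathcal R_P^{1,B}\ge-\lambda\log\{v+(m+1)/B\}-\log2,$$

*and the term $\log2$ may be omitted when $\lambda=1$. Consider any method that reduces the first set to $D\ge1$ linear variates, in any of the following cases:*

*(i) $\lambda=1$, $v\ge w$ and $\kappa=D/p_1$;*

*(ii) $\lambda=1$ and $\kappa=\{4n\log(1/v)+2D\}/p_1$;*

*(iii) $\lambda=1$, $N=\lfloor1/w\rfloor\le p_1$ and $\kappa=D/N$;*

*(iv) $\lambda=\epsilon/N>0$ for an integer $N\le p_1$, and $\kappa=D/N$.*

*If $\kappa<1/2$, then for some $\mathbf a$ and $P_{\rm out}$ the retained association is at most $-\frac12\log(1-2\kappa)$ with probability at least $1/2$.*

The proof is given in Appendix A.3. In case (i) with $v=w$, the benchmark tends to $z$ as $B\to\infty$, while the bound on the retained association tends to zero as $D/p_1\to0$. Thus the constant in (2) cannot be lowered, even with unlimited data.

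Next take $v=we^{-3}$ and $B=\lceil(m+1)/v\rceil$, so that the benchmark exceeds $z+2$. Suppose that a method satisfies (2) with probability above $1/2$. By (ii), it needs $n$ of order $p_1$ when $\epsilon$ is fixed and $D/p_1$ is small. By (iii), it needs $D>\lfloor1/w\rfloor/4$ when $p_1\ge1/w$.

Finally, take $N=4D$ in (iv), and let $v\to0$ with $B\ge(m+1)/v$. The benchmark diverges, while the bound on the retained association stays at $\frac12\log2$. Therefore additional variates are needed for every $\epsilon>0$, and their number must grow with $B$.

### 3.2. Alpha selection

The role of $\alpha$ is visible in identity (3) of the Appendix. The gain from a new variate is a weighted average of conditional divergences, in which a cell $s$ of the current reduction has weight

$$\Big\{\prod_kQ_n(s_k)\Big/Q_n(s)\Big\}^{\alpha}.$$

Cells that already show strong association thus have little influence on later choices. As a result, outliers cannot hold the attention of the search indefinitely.

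Every $\alpha\in(0,1)$ attains the optimal loss, and the choice affects only the number of steps required. Taking $\alpha=1/\tau$ minimizes the bound in (1) up to a factor of two. With this choice, Theorem 1 holds with

$$K=O\Big(\frac{m^4}{(1-\epsilon)\delta^3}\,\log^4\frac{mB^d}{(1-\epsilon)\delta}\Big).$$

By case (iii) of Theorem 3, the factor $1/(1-\epsilon)$ is optimal up to logarithms. Only an upper bound on $\epsilon$ is needed for tuning, since $K_\alpha$ increases in $\Lambda$. The loss in (2) is then governed by the true $\epsilon$.

## 4. Masking of a given relationship

Let $F$ be a distribution of $U=(U_1,\dots,U_m)$, with $U_k\in\mathbb R^d$. We say that $P$ *embeds* $F$ if, after a nonsingular linear transformation of each set, $\mathbf X^{(k)}=(U_k,N_k)$, where $U\sim F$ and $U,N_1,\dots,N_m$ are mutually independent. The noise vectors may have any dimensions and distributions. Define

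$$\epsilon^*(F)=1-\sup\{u\ge0:\ uF\le\nu_1\otimes\cdots\otimes\nu_m\text{ for some probability measures }\nu_k\}.$$

The quantity $-\log\{1-\epsilon^*(F)\}$ is the order-infinity, $m$-set version of the Rényi information in [17,21].

**Theorem 4** (*Masking threshold*).

*(a) Let $\epsilon<\epsilon^*(F)$ and $\alpha\in(0,1)$. There are $c>0$ and $B,K,C$, depending only on $F,\epsilon,\alpha$, with the following property. If $P$ embeds $F$ and $n\ge C\{p+\log(1/\gamma)\}$, then for every choice of outliers, with probability at least $1-\gamma$, we have $I_P(U_k;\widehat S_k)\ge c$ for at least two indices $k$.*

*(b) Let $\epsilon^*(F)<\epsilon<1$ and $p_k=dN$ for all $k$. For every $n$ and every method returning a reduction $\widehat S$ with at most $J$ values per set, there are an embedding $P$ of $F$ and a distribution $P_{\rm out}$ such that*

$$\mathrm E\sum_kI_P(U_k;\widehat S_k)\le\frac{m\log J}{(1-\epsilon)N}.$$

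*(c) If $F$ is bivariate normal with correlation $\rho\in[0,1)$, then*

$$\epsilon^*(F)=1-\sqrt{\frac{1-\rho}{1+\rho}}.$$

The proof is given in Appendix A.4. Below the threshold, the selected variates carry an amount of information about the true variates that does not vanish as the dimension grows. Above it, no reduction with a bounded number of cells can guarantee this. For a normal pair with $\rho>0.6$, masking requires a majority of outliers.

## 5. Discussion

Successive selection with an alpha divergence loses at most $\log\{1/(1-\epsilon)\}+\delta$ nats relative to the best sliced reduction of a given size, for every clean distribution. The constant is optimal in high dimensions. This gives a theoretical basis for the aim of [13], which was to recover nonlinear relationships between multiple sets without first detecting the outliers.

The results describe statistical limits, and we have not studied the method numerically. For general coefficient vectors, Step 1 is a global optimization problem for which we claim no efficient algorithm. The sufficient value of $K$ is large, and our bound on $C$ is exponential in $K$. The output may also contain false relationships, which case (iii) of Theorem 3 shows to be unavoidable in general. Finally, our model does not allow an adversary to choose which clean observations to delete. The optimal dependence of $K$ and $C$ on $\delta$ remains open.

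## Appendix A

We write $H$ for entropy, $h$ for differential entropy and $x_+=\max(x,0)$.

### A.1. Retained association

**Lemma 1.** *Run the method on any distribution $Q$ of finite support, with $K\ge K_\alpha(\Lambda,\eta)$. Then, simultaneously for all distributions $P\le\Lambda Q$ and all $T\in\mathcal T(d,B)$,*

$$\mathcal R_P(S^K)\ge\mathcal R_P(T)-\mathrm{KL}(P\|Q)-\eta.$$

**Proof.** For finite-valued reductions $S,T$ and $Q(s)>0$, put

$$i_Q(s)=\log\frac{Q(s)}{\prod_kQ(s_k)},\qquad q_s(t)=Q(t\mid s),\qquad r_s(t)=\prod_kQ(t_k\mid s_k).$$

Factoring the joint and marginal probabilities gives

$$\Delta:=\mathcal A_Q(S,T)-\mathcal A_Q(S)=\mathrm E_Q\big[e^{-\alpha i_Q(S)}d_\alpha(q_S,r_S)\big]\ge0.\tag{3}$$

The $K$ gains made by the method sum to at most $1/\{\alpha(1-\alpha)\}$, and each is maximal at its step. Hence there is an $S\in\{S^0,\dots,S^{K-1}\}$ such that

$$\Delta\le\frac1{\alpha(1-\alpha)K}\quad\text{for every }T\in\mathcal T(d,B).\tag{4}$$

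Since $\mathcal R_P(S^K)\ge\mathcal R_P(S)$, it suffices to prove the assertion for $S$. We may assume that $\mathcal R_P(S)\le m\log b$, because $\mathcal R_P(T)\le m\log b$.

*The discounted cells have small probability under $P$.* Define $i_P$ in the same way as $i_Q$. Since $P(s_k)\le\Lambda Q(s_k)$,

$$i_Q(s)\le i_P(s)+\log\frac{Q(s)}{P(s)}+m\log\Lambda.$$

The inequality $x_+\le e^{x-1}$ shows that both $\mathrm E_P(-i_P)_+$ and $\mathrm E_P[\log\{Q(S)/P(S)\}]_+$ are at most $1/e$. Therefore

$$\mathrm E_P(i_Q)_+\le\mathcal R_P(S)+2/e+m\log\Lambda\le1+m\log(b\Lambda).$$

Markov's inequality and (1) give

$$L\,P\{i_Q(S)>\tau\}\le\eta/3.\tag{5}$$

*A bound on the association not yet retained.* Put $\theta=\eta/(3m)$, so that $L=m\log(b/\theta)$. Define the conditional probabilities

$$u_k(t_k\mid s_k)=\frac{Q(t_k\mid s_k)+\theta/b}{1+\theta}.$$

Their product is at least $e^{-m\theta}\max\{r_s(t),e^{-L}\}$. Let $\phi=\min[\log\{q_S(T)/r_S(T)\},L]$. By Gibbs' inequality and the chain rule for KL divergence,

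$$\begin{aligned}
\mathcal R_P(T)-\mathcal R_P(S)&\le\mathcal R_P(S,T)-\mathcal R_P(S)\\
&=\sum_kH_P(T_k\mid S_k)-H_P(T\mid S)\\
&\le\mathrm E_P\log\frac{P(T\mid S)}{q_S(T)}+\mathrm E_P\log\frac{q_S(T)}{\prod_ku_k(T_k\mid S_k)}\\
&\le\mathrm{KL}(P\|Q)+\eta/3+\mathrm E_P\phi.
\end{aligned}\tag{6}$$

*The remaining cells.* Let $\beta=\sum_t\sqrt{q(t)r(t)}$. For $\alpha\le1/2$, Jensen's inequality gives $\sum_tq^{1-\alpha}r^\alpha\le\beta^{2\alpha}\le1-2\alpha(1-\beta)$. Exchanging $q$ and $r$ covers $\alpha>1/2$. In both cases,

$$d_\alpha(q,r)\ge2(1-\beta)=\sum_t\big(\sqrt{q(t)}-\sqrt{r(t)}\big)^2.\tag{7}$$

Also $1-e^{-y}\ge y/(1+y)$ for $y\ge0$. Writing $x=r_S(T)/q_S(T)$, we obtain

$$\phi\le(1+L)(1-x)_+\le2(1+L)|1-\sqrt x|.$$

The Cauchy–Schwarz inequality, the bound $P\le\Lambda Q$, and (7), (3) and (4) now give

$$\begin{aligned}
\mathrm E_P\big[\phi\,\mathbf 1\{i_Q\le\tau\}\big]&\le2(1+L)\Big(\Lambda\,\mathrm E_Q\big[(1-\sqrt x)^2\,\mathbf 1\{i_Q\le\tau\}\big]\Big)^{1/2}\\
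&\le2(1+L)(\Lambda e^{\alpha\tau}\Delta)^{1/2}\le\eta/3.
\end{aligned}$$

Since $\phi\le L$, this and (5) yield $\mathrm E_P\phi\le2\eta/3$. Substitution in (6) completes the proof. □

Theorems 2 and 4 require a sample version that also covers reweightings of the clean distribution.

**Lemma 2.** *Fix $m,d,B,\epsilon,\alpha,\delta$ as in Theorem 1, a number $G\ge1$ and an integer $K\ge K_\alpha(2G/w,\delta/2)$. There is a constant $C$, depending only on these quantities, such that the following holds with probability at least $1-\gamma$ when $n\ge C\{p+\log(1/\gamma)\}$. For all $T\in\mathcal T(d,B)$ and all distributions $\widetilde P$ with $d\widetilde P/dP=g(T)\le G$,*

$$\mathcal R_{\widetilde P}(\widehat S)\ge\mathcal R_{\widetilde P}(T)-\mathrm{KL}(\widetilde P\|P)-z-\delta.\tag{8}$$

**Proof.** Let $\mu_n$ place mass $1/n$ at each clean observation, so that $\mu_n\le Q_n$. Any $K+1$ members of $\mathcal T(d,B)$ form a partition with at most $N_1=b^{m(K+1)}$ cells, determined by $N_2=md(B-1)(K+1)$ halfspaces. Let $\xi$ be the supremum, over these partitions, of $\sum_E|\mu_n(E)-wP(E)|$, where $E$ runs over the cells.

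By Sauer's lemma, for $n\ge p+1$ the class of unions of cells picks out at most

$$s_n=2^{N_1}\{en/(p+1)\}^{N_2(p+1)}$$

subsets of any $n$ points. The Vapnik–Chervonenkis inequality [7, Theorem 12.5] bounds the probability of a uniform deviation exceeding $t$ over such a class by $8s_ne^{-nt^2/32}$. Apply it to the independent marked draws, with events of the form "clean and in a given union of cells". This gives

$$\Pr(\xi>2t)\le8s_ne^{-nt^2/32}.$$

For each fixed $t>0$, the right side is at most $\gamma$ when $C$ is large enough. For coordinate vectors, $s_n$ may be replaced by $2^{N_1}\{p(n+1)\}^{N_2}$, which gives the sample size stated in Section 2.3.

Put $c_n=\int g\,d\mu_n$, so that $|c_n-w|\le G\xi$. When $G\xi\le w/2$, the distribution $\widetilde P_n=g\mu_n/c_n$ satisfies $\widetilde P_n\le(2G/w)Q_n$. Lemma 1 gives

$$\mathcal R_{\widetilde P_n}(\widehat S)\ge\mathcal R_{\widetilde P_n}(T)-\mathrm{KL}(\widetilde P_n\|Q_n)-\delta/2.$$

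Because $\mu_n\le Q_n$,

$$\mathrm{KL}(\widetilde P_n\|Q_n)\le c_n^{-1}\int g\log g\,d\mu_n-\log c_n.$$

As $\xi\to0$, the right side tends to $\mathrm{KL}(\widetilde P\|P)+z$, uniformly in $P,T$ and $g$. The cell probabilities of $(\widehat S,T)$ under $\widetilde P_n$ and $\widetilde P$ differ by $O(G\xi/w)$ in total. Moreover, $\mathcal R$ is a uniformly continuous function of these at most $N_1$ probabilities. Hence (8) holds once $\xi$ is below a constant depending only on the fixed quantities. □

**Proof of Theorem 1.** Take $G=1$ and $g=1$ in Lemma 2, and then take the supremum over $T$. The first inequality in (2) holds because $\widehat S_k$ is a function of $\widehat V_k$. □

### A.2. Normal distributions

Suppose that $(V,W)\sim N(0,\Sigma)$, where the $k$th set consists of the possibly empty blocks $V_k$ and $W_k$. The loss from discarding $W$ is

$$\ell(\Sigma)=\mathcal R(V,W)-\mathcal R(V)=h(V)+\sum_kh(W_k\mid V_k)-h(V,W).\tag{9}$$

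We write $\mathrm{KL}(\widetilde\Sigma\|\Sigma)$ for the divergence between centered normal distributions. The next proof uses a constrained form of the duality in Dempster's covariance selection [6].

**Lemma 3.** *If $\Sigma\succ0$ and $\ell(\Sigma)>\psi(z)$, then $\ell(\widetilde\Sigma)-\mathrm{KL}(\widetilde\Sigma\|\Sigma)>z$ for some $\widetilde\Sigma\succ0$.*

**Proof.** Let $\mathcal L$ be the space of symmetric matrices whose $(W_k,V_l)$ and $(W_k,W_l)$ blocks vanish for $l\ne k$. Let $\Omega$ maximize $\log\det\Omega$ subject to $\Omega\in\mathcal L$ and $0\prec\Omega\preceq\Sigma^{-1}$. The maximum exists by compactness, and small multiples of the identity are strictly feasible. Put $z_*=-\frac12\log\det(\Omega\Sigma)$.

We first show that $z_*>z$. Under $N(0,\Omega^{-1})$, the $W_k$ are independent given $V$, and the conditional distribution of $W_k$ depends only on $V_k$. Thus a change of variables

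$$V'=D_0V,\qquad W_k'=D_k(W_k-A_kV_k)$$

makes this distribution standard normal. Under $N(0,\Sigma)$, the new variables have covariance $I-E$, where $0\preceq E\prec I$. Write the eigenvalues of $I-E$ as $e^{-2z_j}$, so that $z_j\ge0$ and $\sum_jz_j=z_*$.

Let $J_0,\dots,J_m$ be the coordinate projections onto $V',W_1',\dots,W_m'$. The Jacobians cancel in (9), and conditioning reduces entropy. Therefore

$$\begin{aligned}
2\ell(\Sigma)&\le\sum_{k=0}^m\log\det(I-J_kEJ_k)-\log\det(I-E)\\
&=\sum_{k=0}^m\log\det(I-E^{1/2}J_kE^{1/2})-\log\det(I-E)\\
&\le(m+1)\log\det\Big(I-\frac E{m+1}\Big)-\log\det(I-E)\\
&=2\sum_j\psi(z_j)\le2\psi(z_*).
\end{aligned}$$

The second inequality uses the concavity of $\log\det$. The last uses the convexity of $\psi$ and $\psi(0)=0$. Since $\ell(\Sigma)>\psi(z)$, we conclude that $z_*>z$.

Strict feasibility implies the Karush–Kuhn–Tucker conditions [2, Section 5.9]. These give a matrix $\Sigma_0\succeq0$ with

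$$\Sigma_0-\Omega^{-1}\perp\mathcal L,\qquad\operatorname{tr}\{\Sigma_0(\Sigma^{-1}-\Omega)\}=0.$$

In particular, $\operatorname{tr}(\Sigma_0\Sigma^{-1})=\operatorname{tr}(\Sigma_0\Omega)=\operatorname{tr}I$.

For $0<t<1$, the positive definite matrix $\Sigma_t=(1-t)\Sigma_0+t\Omega^{-1}$ agrees with $\Omega^{-1}$ on the principal blocks of $V$ and of each $(V_k,W_k)$. So the value of $h(V)+\sum_kh(W_k\mid V_k)$ under $\Sigma_t$ is the entropy of $N(0,\Omega^{-1})$. It follows that

$$\ell(\Sigma_t)-\mathrm{KL}(\Sigma_t\|\Sigma)=z_*+\tfrac12\operatorname{tr}(I-\Sigma_t\Sigma^{-1}).$$

This tends to $z_*>z$ as $t\to0$. □

**Proof of Theorem 2(a).** Regard the centered variates of set $k$ as an inner product space under covariance. Let $\mathcal U_k$ be the orthogonal complement of those variates that are uncorrelated with all other sets. Its dimension is at most $d$. Project $\mathcal U_k$ onto the span of the selected variates and onto the orthogonal complement of that span. Let $V_k$ and $W_k$ be orthonormal bases of these two projections.

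Variates of set $k$ that are orthogonal to $(V_k,W_k)$ are orthogonal to $\mathcal U_k$. They therefore form noise vectors that are independent of one another and of $(V,W)$. This remains true under any $\widetilde P$ whose density with respect to $P$ is a function of $(V,W)$. Consequently,

$$\mathcal R_{\widetilde P}(\widehat V)=\mathcal R_{\widetilde P}(V),\qquad\mathcal R_P(\mathbf X)-\mathcal R_P(\widehat V)=\ell(\Sigma),\tag{10}$$

where $\Sigma=\operatorname{Cov}_P(V,W)$. The block of $\Sigma$ for each set is an identity matrix, and $\det\Sigma\ge e^{-2M}$. Over the finitely many possible block sizes, such matrices form a compact set. Let $\mathcal C$ be its compact subset on which $\ell\ge\psi(z)+\delta$. We must show that $\Sigma\notin\mathcal C$ with probability at least $1-\gamma$.

Fix $\Sigma\in\mathcal C$ and take $\widetilde\Sigma$ from Lemma 3. The density $g$ of $N(0,\widetilde\Sigma)$ with respect to $N(0,\Sigma)$ belongs to $L^q$ for some $q>1$. For any density $f\in L^q$ of this kind,

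$$\mathcal R_{fP}(V)=\mathrm{KL}\{(fP)_V\|P_V\}-\sum_k\mathrm{KL}\{(fP)_{V_k}\|P_{V_k}\}+\mathrm E_P\Big[f\log\frac{dP_V}{d\otimes_kP_{V_k}}\Big].\tag{11}$$

The same identity holds for every probability density $f(V,W)$ in $L^q$, and each term is continuous in $f\in L^q$. Indeed, conditional expectation is a contraction, $|x\log x|\le C_q(1+x^q)$, and the last logarithm is a quadratic polynomial.

Let $T_j$ be nested coordinatewise slicings that generate the $\sigma$-field of $(V,W)$, and put $g_j=\mathrm E_P(g\mid T_j)$. Each $g_j$ is bounded, and $g_j\to g$ in $L^q$ by martingale convergence. Also

$$\mathcal R_{g_jP}(T_j)=\mathcal R_{gP}(T_j)\to\mathcal R_{gP}(V,W),\qquad\mathrm{KL}(g_jP\|P)\le\mathrm{KL}(\widetilde\Sigma\|\Sigma).$$

Together with (11), this shows that for large $j$, the choices $T=T_j$ and $\widetilde P=g_jP$ satisfy

$$\mathcal R_{\widetilde P}(T)-\mathcal R_{\widetilde P}(V)-\mathrm{KL}(\widetilde P\|P)>z.\tag{12}$$

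Now vary $\Sigma$, keeping the thresholds of $T$ and its cell probabilities under $\widetilde P$ fixed. The density of $\widetilde P$ with respect to the original normal distribution is continuous in $L^q$ at the original $\Sigma$. By (11), the left side of (12) is continuous there, and so is $\max d\widetilde P/dP$. A finite subcover of $\mathcal C$ thus gives constants $B$, $G$ and $\eta\in(0,1)$ with the following property. Every $\Sigma\in\mathcal C$ admits a $T\in\mathcal T(2d,B)$ and a density $g(T)\le G$ for which the left side of (12) exceeds $z+\eta$.

Apply Lemma 2 with these constants and accuracy $\eta$. Its conclusion is simultaneous in $T$ and $g$, so both may depend on the output. By (10), $\mathcal R_{\widetilde P}(V)\ge\mathcal R_{\widetilde P}(\widehat S)$. Hence (8) bounds the left side of (12) by $z+\eta$, and $\Sigma\notin\mathcal C$. □

**Proof of Theorem 2(b).** Write $\mathbf X^{(k)}=(V_k,N_k)$ with $V_k$ scalar. Let $\Gamma_r$ be the centered normal distribution with unit variances whose only nonzero correlation is $\operatorname{Corr}(V_1,V_2)=r<1$. For unit vectors $\mathbf a_k$, put

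$$W_k=\mathbf a_k^TN_k,\qquad Y=\frac1{\sqrt{m+1}}\Big(\frac{V_1-V_2}{\sqrt{2-2r}}+\sum_kW_k\Big).$$

Let $P$ have density $w^{-1}\exp\{-(w^{-2}-1)Y^2/2\}$ with respect to $\Gamma_r$. This changes the variance of $Y$ from $1$ to $w^2$ and preserves the conditional distribution given $Y$. Hence $P\in\mathcal N(2,M)$ for some $M$ depending only on $m,r,w$. Since $wP\le\Gamma_r$, the contaminated distribution can be made equal to $\Gamma_r$ for every choice of the $\mathbf a_k$.

Put $u=(1-w^2)/(m+1)$. The loss (9) is zero under $\Gamma_r$. Passing to $P$ changes $h(V,W)$ by $-z$ and $h(V)$ by $\frac12\log(1-u)$. As $r\uparrow1$, the covariance of $V_k$ and $Y$ under $\Gamma_r$ tends to zero. So the covariance matrix of $(V_k,W_k)$ under $P$ tends to $\operatorname{diag}(1,1-u)$. Therefore (9) tends to

$$z+\frac{m+1}2\log(1-u)=\psi(z).$$

Fix $r$ so that this loss exceeds $\psi(z)-\delta/2$.

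The output for set $k$ is a function of $(V_k,\Pi_kN_k)$, where $\Pi_k$ is an orthogonal projection of rank at most $D$. Put $t_k=\|\Pi_k\mathbf a_k\|$. These vectors have the same association as the pairs $(V_k,\ t_kW_k+(1-t_k^2)^{1/2}Z_k)$, where the $Z_k$ are independent standard normal noise variables. That association is a continuous function of $(t_1,\dots,t_m)\in[0,1]^m$. It does not depend on the dimensions, and it equals $\mathcal R_P(V)$ at the origin.

Draw the $\mathbf a_k$ independently and uniformly. They are independent of the data, so $\mathrm Et_k^2\le D/(p_k-1)$. If $c$ is small, the expected retained association is at most $\mathcal R_P(V)+\delta/2$. Some fixed choice of the $\mathbf a_k$ then gives the assertion. □

### A.3. Lower bounds

**Proof of Theorem 3.** Slice the $m$ informative variates at the normal quantiles $j/B$. Under $P_{\mathbf a,v,1}$, the sum of the slice labels takes at most $vB+m+1$ values modulo $B$. The event that it takes one of these values has probability at most $v+(m+1)/B$ under the product of the marginals. Under $P_{\mathbf a,v,\lambda}$ it has probability at least $\lambda$. Applying the data processing inequality to this event gives the bounds on the benchmark.

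Let $\Pi$ be the orthogonal projection onto the span of the coefficient vectors selected for the first set. The last $m-1$ sets are mutually independent, and their conditional distribution given $\mathbf X^{(1)}$ depends only on $\mathbf a^T\mathbf X^{(1)}$. The retained association is therefore at most

$$I(\Pi\mathbf X^{(1)};\mathbf X^{(2)},\dots,\mathbf X^{(m)})\le I(\Pi\mathbf X^{(1)};\mathbf a^T\mathbf X^{(1)})=-\tfrac12\log(1-\|\Pi\mathbf a\|^2).$$

By Markov's inequality, it suffices to find a prior on $\mathbf a$ for which $\mathrm E\|\Pi\mathbf a\|^2\le\kappa$. Note that any distribution $Q\ge wP$ can arise as the contaminated distribution.

(i) Take $\mathbf a$ uniform on the sphere and $Q=\Gamma$. The data are independent of $\mathbf a$, so $\mathrm E\|\Pi\mathbf a\|^2\le D/p_1$.

(ii) Take $\mathbf a$ uniform and $P_{\rm out}=P$. The mutual information between $\mathbf a$ and the data is at most $n\,\mathrm{KL}(P\|\Gamma)=n\log(1/v)$. For fixed $\Pi$, the product of $\|\Pi\mathbf a\|^2$ and an independent $\chi^2_{p_1}$ variable is chi-square with at most $D$ degrees of freedom. Jensen's inequality then gives $\mathrm E\exp(p_1\|\Pi\mathbf a\|^2/4)\le2^{D/2}$. Apply the inequality $\mathrm E_\mu f\le\mathrm{KL}(\mu\|\nu)+\log\mathrm E_\nu e^f$ to the joint distribution of $(\mathbf a,\Pi)$ and the product of its marginals. This yields

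$$\frac{p_1}4\,\mathrm E\|\Pi\mathbf a\|^2\le n\log(1/v)+\frac D2\log2.$$

(iii) and (iv) Take $\mathbf a$ uniform on the coordinate vectors $\mathbf e_1,\dots,\mathbf e_N$, and put $\bar P=N^{-1}\sum_iP_{\mathbf e_i,v,1}$. Use $Q=\bar P$ in (iii) and $Q=w\Gamma+\epsilon\bar P$ in (iv). In both cases $Q\ge wP_{\mathbf e_i,v,\lambda}$ for every $i$. The data are again independent of $\mathbf a$, and $N^{-1}\sum_i\|\Pi\mathbf e_i\|^2\le D/N$. □

### A.4. Masking threshold

**Proof of Theorem 4(a).** Let $T$ be a coordinatewise slicing of $U$, with cell probabilities $F(t)$. Consider

$$\sum_t\widetilde F(t)\log\frac{F(t)}{\prod_k\nu_k(t_k)}.$$

This is linear in $\widetilde F$, which ranges over the compact simplex on the support of $F_T$. It is continuous and jointly convex in the strictly positive probability vectors $\nu_k$. Sion's minimax theorem [19] allows the maximum and infimum to be exchanged, giving

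$$\inf_\nu\max_t\log\frac{F(t)}{\prod_k\nu_k(t_k)}=\max_{\widetilde F}\big\{\mathcal R_{\widetilde F}(T)-\mathrm{KL}(\widetilde F\|F_T)\big\}.\tag{13}$$

This is the order-infinity form of a formula in [17].

We claim that (13) exceeds $z$ for some $T$. Otherwise, by compactness, every slicing admits probability vectors with $wF(t)\le\prod_k\nu_k(t_k)$ for all $t$. Take slicings whose mesh tends to zero in the compact space $[-\infty,\infty]^d$, and place the mass $\nu_k(t_k)$ at one point of the corresponding cell. Along a subsequence, these measures converge weakly to measures $\nu_k^*$. Integrating nonnegative continuous functions shows that $wF\le\otimes_k\nu_k^*$. Restricting each $\nu_k^*$ to $\mathbb R^d$ and normalizing preserves this inequality. That contradicts $\epsilon<\epsilon^*(F)$.

We may therefore choose $T$, $\widetilde F$ and $\eta\in(0,1)$ so that the expression in braces in (13) is at least $z+2\eta$. Put $g=\widetilde F/F_T$, $G=\max g$ and $\widetilde P=g(T)P$. Lemma 2, with accuracy $\eta$, gives $\mathcal R_{\widetilde P}(\widehat S)\ge\eta$ with probability at least $1-\gamma$.

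Under $\widetilde P$, the variable $\widehat S_k$ is independent of the other sets given $U_k$. Its conditional distribution given $U_k$ is the same as under $P$. Fix any index $j$, and expand $\mathcal R_{\widetilde P}(\widehat S)$ by the chain rule with set $j$ first. Then

$$\begin{aligned}
\eta&\le\sum_{k\ne j}I_{\widetilde P}(U_k;\widehat S_k)\\
&\le\sum_{k\ne j}\mathrm E_{\widetilde P}\,\mathrm{KL}\big(P_{\widehat S_k\mid U_k}\|P_{\widehat S_k}\big)\le G\sum_{k\ne j}I_P(U_k;\widehat S_k).
\end{aligned}$$

Since $j$ is arbitrary, at least two indices satisfy $I_P(U_k;\widehat S_k)\ge\eta/(mG)$. □

**Proof of Theorem 4(b).** Choose $\nu_k$ with $wF\le\otimes_k\nu_k$. Under $Q$, let the sets be independent, and let set $k$ consist of $N$ independent blocks $X_{k1},\dots,X_{kN}$ with distribution $\nu_k$. Obtain $P_i$ by giving $U=(X_{1i},\dots,X_{mi})$ the distribution $F$, independently of the other blocks. Then $P_i$ embeds $F$ and $wP_i\le Q$. So the data can have distribution $Q$ for every $i$.

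Fix the output. The conditional distribution of $\widehat S_k$ given $X_{ki}$ is the same under $P_i$ and $Q$, and the $k$th marginal of $F$ is at most $\nu_k/w$. Arguing as in the last display, we obtain

$$I_{P_i}(U_k;\widehat S_k)\le w^{-1}I_Q(X_{ki};\widehat S_k).$$

The blocks are independent under $Q$, so $\sum_iI_Q(X_{ki};\widehat S_k)\le H_Q(\widehat S_k)\le\log J$. Averaging over $i$ and the data gives the assertion. □

**Proof of Theorem 4(c).** We may take the marginals of $F$ to be standard normal. The density of $F$ with respect to $N(0,(1+\rho)I)$ is at most $\{(1+\rho)/(1-\rho)\}^{1/2}$. This gives the upper bound on $\epsilon^*(F)$.

Conversely, suppose that $uF\le\nu_1\otimes\nu_2$ with $u>0$. Let $f$ be the density of $F$, and let $f_k$ be the density of the absolutely continuous part of $\nu_k$; see [18, Chapter 6]. Then $uf(x,y)\le f_1(x)f_2(y)$ almost everywhere. Take logarithms, and integrate against a centered normal distribution with both variances $1+\rho$ and correlation $r<1$. Gibbs' inequality bounds the right side by $-\log\{2\pi e(1+\rho)\}$. As $r\uparrow1$, the left side tends to

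$$\log u-\log(2\pi e)-\tfrac12\log(1-\rho^2).$$

Hence $u\le\{(1-\rho)/(1+\rho)\}^{1/2}$. □
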